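# When Does Contextual Generalization Need a Third Attention Layer? A Polynomial Width Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many attention layers are needed for in-context template matching. Chen and Zou (2024) solved this task with three layers and conjectured that two are not enough. We prove their conjecture for narrow transformers. For templates of length $l$, every two-layer attention-only transformer with $O(\log l)$-bit parameters needs width $l^{\Omega(1)}$. This holds with only two examples and $10l$ symbols, even if the model has bidirectional attention, polynomially many heads, and an arbitrary token-wise network between its layers. Three layers solve the same instances with width $14$ and three heads. The restriction to narrow models is necessary, since two layers succeed at width $O(\sqrt l)$. The task has polynomial sign-rank, so sign-rank and discrepancy arguments cannot give this separation. Our proof instead shows that a narrow two-layer model cannot compare two repetitions without its logits fluctuating by more than their margin.

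## 1 Introduction

A basic form of abstract reasoning is to recognize that two strings, such as `aab` and `ccd`, follow the same pattern. Chen and Zou (2024) call the in-context version of this ability *contextual generalization*. The prompt lists strings with their answers, and the model must return the answer of the string whose pattern agrees with a query.

Contextual generalization is the hardest of their four tasks and the only one whose minimum depth they left open. They ruled out one layer, gave a three-layer construction, and observed that trained two-layer models fail. They conjectured that three layers are necessary.

Two difficulties stand in the way of a proof. First, attention in their model is bidirectional. After one layer, the tokens can jointly hold many copies of the prompt, so there is no evident information bottleneck. Second, the correct answer is given by a polynomial of constant degree with small coefficients. A lower bound must therefore distinguish between two polynomial amounts of computation. Our contributions are as follows.

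- **We prove a polynomial lower bound for two layers.** At logarithmic precision, the first layer must write into a subspace of dimension $l^{\Omega(1)}$. The bound is unconditional and is meaningful even for one-hot embeddings.
- **We show that a third layer removes this cost.** Three layers need only twelve coordinates in addition to the logits. We also give a two-layer solution of width $O(\sqrt l)$. Thus the least width is $l^{\Theta(1)}$ at depth two and $\Theta(1)$ at depth three.
- **We identify the limitation behind the separation.** The logits of a narrow two-layer model respond almost additively to repetitions in different strings. This is a two-layer counterpart of the linear dependence that Chen and Zou found for one layer.

## 2 Related Work

**Template Tasks.** Boix-Adserà et al. (2023) studied how transformers learn template tasks, and Chen and Zou (2024) introduced the in-context version. Their three-layer construction uses $2l$ heads and $l+2$ coordinates beyond its one-hot embeddings. Yang et al. (2025) found a three-stage mechanism for related tasks in trained language models.

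**Lower Bounds for Transformers.** Many bounds are known for one layer, both at finite precision (Sanford et al., 2024) and at infinite precision (Kozachinskiy, 2024; Rajaraman et al., 2026). The closest multi-layer result is due to Chen, Peng and Wu (2024), who separate every two consecutive constant depths on a composition task. Their proof relies on causal masking, and they explain why general bidirectional bounds face a circuit complexity barrier. We treat bidirectional models by exploiting depth two and the linear classifier. Yu et al. (2026) predict multi-layer limitations by counting comparisons in a surrogate model.

**Techniques.** Discrepancy and sign-rank are the standard tools for depth-two threshold circuits (Hajnal et al., 1993; Forster et al., 2001). Section 4 explains why they are insufficient here. Our smoothing lemma uses dissociated sets of characters, as in Chang (2002) and in the work of Hosseini et al. (2019) on linear sketches. Our rank estimate adapts the trace argument for perturbed identity matrices (see Alon, 2009). Comparing `aa, bb` with `ab, ba` is the dependent-sequence idea of Chen and Zou.

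## 3 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$ and $\sigma(z)=\max\{0,z\}$.

### 3.1 Attention-only Transformers

We use the architecture of Chen and Zou, but allow the initial state $\mathbf h_j\in\mathbb R^{d'}$ to be any function of the position $j\in[n]$ and its token. We call $d'$ the *width*. A layer with $H$ heads performs the update

$$
\mathbf h_j\ \leftarrow\ \mathbf h_j+\frac1H\sum_{h=1}^H\sum_{i=1}^n \mathbf V_h\mathbf h_i\,\sigma(\mathbf h_i^\top\mathbf W_h\mathbf h_j).
$$

**Classifier Layer.** After the last layer, the logits are $\mathbf o=\mathbf W_O\mathbf h_n$.

**Precision.** A transformer is *$C$-bounded* if $d',H\le l^C$, and all embedding and weight entries have absolute value at most $l^C$ and a common denominator at most $l^C$. This describes polynomial-size models with $O(\log l)$-bit fixed-point parameters.

**Write Dimension.** The *write dimension* $D$ is the dimension of the span of the columns of all first-layer value matrices. Thus $D\le d'$ and $D\le\sum_h\operatorname{rank}\mathbf V_h$. One-hot embeddings make $d'$ large automatically, but need not make $D$ large.

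## 4 The In-context Template Matching Task

The *template* of $x\in\mathcal X^l$ is its equality pattern $\{(i,j):x_i=x_j\}$. A prompt has the form

$$
x^0\,\mathbf r\,y_0\quad x^1\,\mathbf r\,y_1\quad\cdots\quad x^{k-1}\,\mathbf r\,y_{k-1}\quad x^q\,\mathbf r ,
$$

where $\mathbf r$ is a response sign. Its length is $n=k(l+2)+l+1$. The $k$ questions have distinct templates and distinct answers $y_e\in\mathcal A$. The query $x^q$ has the template of one of them. A transformer *solves* the task if, on every such prompt, that question's answer has the strictly largest logit.

One correct choice of logits is

$$
\mathbf o[y]=\sum_{e:\,y_e=y}\Big(1-\sum_{i,j\in[l]}\big(\mathbf 1[x^e_i=x^e_j]-\mathbf 1[x^q_i=x^q_j]\big)^2\Big).\tag{1}
$$

For fixed answers, this has degree four in the one-hot encoding of the prompt. With two examples and a polynomial vocabulary, the task therefore has polynomial sign-rank and inverse-polynomial discrepancy across every split of the positions. These measures certify only $O(\log l)$ bits of communication.

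## 5 Main Results

### 5.1 Narrow Two-Layer Transformers Cannot Generalize in Context

**Theorem 5.1.** *For every $C\ge1$ there is $c>0$ such that the following holds for all sufficiently large $l$. Let $2\le k\le l^{1/4}$, $|\mathcal X|\ge10l$ and $|\mathcal A|\ge k$. Every $C$-bounded two-layer transformer that solves the task has*

$$d'\ge D\ge l^{c}.$$

*This remains true if arbitrary position-wise maps are inserted between the layers, provided their outputs obey the same size and precision bounds as the embeddings.*

The proof has three stages. We first write a logit difference as a sum of functions of short additive sketches. Averaging over part of the prompt makes each function locally polynomial, apart from a sparse set of exceptional inputs (Appendix A).

We then plant repeated symbols at a random pair of coordinates. The interaction between two planted repetitions is a diagonal entry of a matrix of approximate rank about $l^{3/2}$. The off-diagonal entries are controlled by the fluctuation of the logits. If the diagonal were comparable to the logits, the rank would have to be at least about $l^{7/4}$ (Appendix B).

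Finally, correctness forces the logits to be no larger than these interactions, up to a constant. Any typical upper bound on the logits can therefore be improved by a factor $l^{\Omega(1)}$. After a constant number of improvements, the bound is smaller than the margin (Appendix C).

### 5.2 Three Layers Succeed at Constant Width

**Theorem 5.2.** *For all $k$ and $l$, the task is solved by a three-layer transformer of width $|\mathcal A|+12$ with $\max\{3,|\mathcal A|\}$ heads. Its embedding and weight entries are integers bounded by a polynomial in $k,l,|\mathcal X|,|\mathcal A|$.*

The construction never stores a template. Each token only counts the disagreements in (1) that involve its own coordinate.

### 5.3 Two Layers Succeed at Square-Root Width

**Theorem 5.3.** *For all $k$ and $l$, the task is solved by a two-layer transformer of width $|\mathcal A|+O(\sqrt l)$ with $O(l|\mathcal A|)$ heads and polynomially bounded integer entries.*

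Both constructions are in Appendix D. Taking $k=|\mathcal A|=2$ and $|\mathcal X|=10l$ gives the following comparison, for every sufficiently large fixed $C$.

| Attention layers | Least width of a $C$-bounded solution |
|---|---|
| 2 | between $l^{c}$ and $O(\sqrt l)$ |
| 3 | at most $14$ |

## 6 Discussion

At logarithmic precision and subpolynomial width, contextual generalization requires exactly three attention layers. The exponent in Theorem 5.1 is small and depends on $C$, and we do not know whether $1/2$ is optimal. The theorem concerns correctness on all prompts. It extends to fixed-point softmax in the first layer (Appendix E). It does not cover unlimited precision, several softmax heads in the last layer, or a nonlinear classifier.

## References

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- E. Boix-Adserà et al. When can transformers reason with abstract symbols? arXiv:2310.09753, 2023.
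- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 2002.
- S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Relat. Fields*, 2007.
- L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- X. Chen and D. Zou. What can transformer learn with varying depth? Case studies on sequence learning tasks. arXiv:2404.01601, 2024.
- J. Forster et al. Relations between communication complexity, linear arrangements, and computational complexity. *FSTTCS*, 2001.
- A. Hajnal et al. Threshold circuits of bounded depth. *J. Comput. Syst. Sci.*, 1993.
- K. Hosseini, S. Lovett and G. Yaroslavtsev. Optimality of linear sketching under modular updates. *CCC*, 2019.
- A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.
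- R. Rajaraman, R. Sundaram and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
- C. Sanford, D. Hsu and M. Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.
- Y. Yang et al. Emergent symbolic mechanisms support abstract reasoning in large language models. arXiv:2502.20332, 2025.
- P. Yu, H. Jiang, Z. Bao and Q. Li. InfoFlow: a framework for multi-layer transformer analysis. arXiv:2605.17930, 2026.

## Organization of the Appendix

- A. Useful Representations of Two-Layer Transformers
- B. Limitation for Narrow Two-Layer Transformers
- C. Proof for Section 5.1
- D. Constructions for Sections 5.2 and 5.3
- E. Extension to Softmax Attention

In Appendices A–C, $l$ is sufficiently large, $n=O(l^{5/4})$, and implicit constants depend only on $C$.

## A Useful Representations of Two-Layer Transformers

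### A.1 Logits are sums of sketches

Fix the answers. Fix questions $2,\dots,k-1$ to have distinct templates, each using two fresh symbols, one of which occurs at least three times. The remaining questions are called *blocks* $0,1,q$.

Give each block its own copy of the alphabet $\{*_1,\dots,*_l\}\cup[2l]$. Coordinate $i$ of a block will hold either $*_i$ or an element of $[2l]$. A *letter* $\omega=(p,u)$ is a position in a block together with a permitted symbol.

Let $F$ be $\mathbf o[y_0]-\mathbf o[y_1]$ multiplied by a common denominator of the logits, which can be taken to be $l^{O(1)}$. On legal prompts, $F\ge1$ if the query matches block $0$, and $F\le-1$ if it matches block $1$.

**Lemma A.1.** *There are a finite abelian group $\mathbb G$ with $\log|\mathbb G|=O((D+1)\log l)$ and a representation*

$$
F(x)=\sum_t\varphi_t\Big(\sum_p\delta_t(p,x_p)\Big),\qquad \delta_t(p,u)\in\mathbb G,\quad \varphi_t:\mathbb G\to\mathbb R,
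$$

*with $|F|,|\varphi_t|\le W=l^{C'}$ for a constant $C'$. Each letter owns one term, which vanishes on inputs not containing that letter. At most $n$ terms have no owner.*

*Proof.* Fix a position $j$ and its token. The first-layer update at $j$ is a sum of one vector per position, each depending only on that position's token. After clearing denominators, these are integer vectors with entries of size $l^{O(1)}$ in a fixed $D$-dimensional subspace. Some $D$ coordinates determine every vector in this subspace. Hence the update is determined by $D$ sums modulo a sufficiently large integer of size $l^{O(1)}$.

The same holds at position $n$, whose token is fixed. Use one more coordinate to record whether position $j$ holds the specified token.

The contribution of position $j$ to $F$ depends only on the states at $j$ and $n$. We include the final residual in the contribution of $n$. Let $\varphi_t$ equal this contribution on the group elements attained with the specified token, and zero elsewhere. Positions outside the blocks give the unowned terms. ∎

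By translating $\varphi_t$, we may assume that $\delta_t(p,*_i)=0$. Fix the constants

$$
\gamma=10^{-3},\qquad d=\lceil2(C'+2)/\gamma\rceil,\qquad \tau=\lceil(C'+d+10)d/\gamma\rceil,
$$

and put

$$
m=\lfloor l/24\rfloor,\quad \lambda=l^{-\gamma},\quad \varepsilon=l^{-\gamma/d},\quad \xi=l^{-d-10},\quad B=\lceil l^{\gamma/\tau}\rceil,\quad K=(B+1)^\tau .
$$

Then $W\lambda^{d/2}\le l^{-2}$, $W\varepsilon^\tau\le\xi$ and $K=O(l^\gamma)$.

**From now on we assume $|\mathbb G|\le2^B$.** By Lemma A.1, a contradiction proves Theorem 5.1 with $c=\gamma/(2\tau)$.

### A.2 Smoothed sketches are locally polynomial

Given a permutation $\pi$ of $[4l]$, call a coordinate $i\in[l]$ *noisy* if $\pi(i)\le2l$, and *free* otherwise. At each noisy coordinate, let each block independently receive $*_i$ or $\pi(i)$ with equal probability. Let $\bar F$ be the resulting average of $F$, and put

$$
\bar\varphi_t(g)=\mathbb E\,\varphi_t\Big(g+\sum_{p\text{ noisy}}\delta_t(p,x_p)\Big).
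$$

**Lemma A.2.** *There are a permutation $\pi$ with at least $l/4$ free coordinates and a number $\zeta\ge1$ with $K\zeta^d=O(l^{4\gamma})$ such that the following holds. Each term $t$ has a set $Z_t$ of at most $\zeta m$ letters and a map $\psi_t$ from letters to $\mathbb R^B$. For every $g\in\mathbb G$, some real polynomial $P_{t,g}$ of degree at most $\tau$ satisfies*

$$
\bar\varphi_t\Big(g+\sum_i\delta_t(\omega_i)\Big)=P_{t,g}\Big(\sum_i\psi_t(\omega_i)\Big)+O(\xi)\tag{2}
$$

*for all lists of at most $d(\tau+2)$ letters outside $Z_t$, with repetitions allowed.*

We call the letters in $Z_t$ *singular* for $t$, and the others *regular*. Each $P_{t,g}$ has at most $K$ coefficients.

*Proof.* **Step 1: removing characters.** Let $X=\sum_i a_{i,\pi(i)}$, where $a_{ij}\in[0,1]$ and $\pi$ is uniform. Proposition 1.1 of Chatterjee (2007) states that

$$\Pr[|X-\mathbb EX|\ge z]\le2\exp\big(-z^2/(4\mathbb EX+2z)\big).$$

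In particular, $\Pr[X\le\mathbb EX/2]\le2e^{-\mathbb EX/20}$. Thus there are at least $l/4$ free coordinates with probability $1-o(1)$.

Let $\Lambda_t$ consist of the characters $\chi$ of $\mathbb G$ with

$$\sum_\omega|1-\chi(\delta_t(\omega))|^2\le4800Bl.$$

For $\chi\notin\Lambda_t$, let $X$ be one twelfth of the same sum restricted to the letters that place $\pi(i)$ at a noisy coordinate $i$. Then $\mathbb EX>100B$, so $X\ge50B$ except with probability $2e^{-5B}$. There are $O(l^2)2^B$ pairs $(t,\chi)$. Fix $\pi$ for which all these events hold.

Averaging multiplies the Fourier coefficient of such a $\chi$ by a number of modulus

$$\prod\big(1-|1-\chi(\delta_t(\omega))|^2/4\big)^{1/2}\le e^{-3X/2}\le e^{-75B},$$

where the product is over the letters defining $X$. Let $\varphi_t^*=\sum_{\chi\in\Lambda_t}c_\chi\chi$ be the part of $\bar\varphi_t$ supported on $\Lambda_t$. Then $|\bar\varphi_t-\varphi^*_t|\le2^BWe^{-75B}\le\xi$.

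**Step 2: choosing coordinates.** Take a maximal set $\chi_1,\dots,\chi_r\in\Lambda_t$ whose $2^r$ subset products are distinct. Then $r\le B$. By maximality, each $\chi\in\Lambda_t$ equals $\prod_j\chi_j^{w_{\chi,j}}$ for some $w_\chi\in\{0,\pm1\}^r$.

Define $\psi_t(\omega)_j$ as the principal argument of $\chi_j(\delta_t(\omega))$, padding with zeros if $r<B$. Let $Z_t=\{\omega:\|\psi_t(\omega)\|_1>\varepsilon\}$. Since $|\arg z|\le2|1-z|$ on the unit circle, Cauchy–Schwarz gives

$$\sum_\omega\|\psi_t(\omega)\|_1^2=O(B^3l).$$

We can therefore take $\zeta=O(B^3/\varepsilon^2)$. As $\tau\ge3d$, we have $\zeta^d=O(l^{3\gamma})$.

**Step 3: Taylor expansion.** For a list of regular letters as in (2), let $y=\sum_i\psi_t(\omega_i)$ and

$$
f(z)=\sum_{\chi\in\Lambda_t}c_\chi\chi(g)e^{\mathrm iz\langle w_\chi,y\rangle},\qquad z\in\mathbb R.
$$

For each integer $j$, we have $f(j)=\varphi_t^*(g+j\sum_i\delta_t(\omega_i))$, so $|f(j)|\le2W$. All frequencies of $f$ have absolute value at most $\nu=d(\tau+2)\varepsilon\le1$.

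Choose a Schwartz function $\phi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Poisson summation, applied to each exponential, gives

$$
f(z)=\sum_{j\in\mathbb Z}f(j)\,\nu\,\phi(\nu(z-j)).
$$

Differentiating yields $|f^{(\tau+1)}|=O(W\nu^{\tau+1})=O(\xi)$ on $\mathbb R$. Hence $f(1)=\sum_{j\le\tau}f^{(j)}(0)/j!+O(\xi)$. This sum is a polynomial in $y$ whose coefficients depend only on $t$ and $g$. Its real part is $P_{t,g}$. ∎

## B Limitation for Narrow Two-Layer Transformers

### B.1 A random family of prompts

Arrange $4m$ free coordinates in two lines of length $2m$. Across the three blocks, this gives a grid of positions with six *rows*, indexed by $\{0,1,q\}\times\{1,2\}$. Its $2m$ columns are called *sites*. Half of the sites are *left* sites and half are *right* sites.

Free coordinates outside the grid hold $*_i$. Give each row a pool of $12m$ symbols from $[2l]\setminus\pi([l])$, with the two pools of each block disjoint. Now make the following random choices, independently for different rows.

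1. Draw two symbols for each position of the row, without replacement from its pool. These choices form the *cube* $Q$.
2. Continue drawing without replacement to obtain symbols $u_s(i,+)$ and $u_s(i,-)$ for $0\le i\le m$, where $s$ is the row.

Independently, choose a uniform left site $a$ and a uniform right site $b$.

A *filling* $f$ is a fixed rule assigning to each of the twelve positions in $a$ and $b$ one of the symbols $u_s(i,\pm)$ of its row. Each other grid position has a bit that selects one of its two symbols in $Q$. Let $F[f]$ denote $\bar F$ as a function of these bits.

The *type* of $f$ is the set of rows in which its two symbols agree. These are the only repetitions in the three blocks. By symmetry, the distribution of $F[f]$ depends only on the type.

For nonempty $J\subseteq\{1,2\}$, write $e_J=\{e\}\times J$. Correctness gives

$$
F[f]\ge1\ \text{ for types }1_J,\ 0_J\cup q_J,\qquad F[f]\le-1\ \text{ for types }0_J,\ 1_J\cup q_J.\tag{3}
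$$

We call these twelve types *valid*.

For a function $G$ on a Boolean cube, we use the Hilbert norm

$$
\|G\|^2=\sum_S\lambda^{|S|}\widehat G(S)^2=\mathbb E\,(T_{\sqrt\lambda}G)^2,
$$

where $T$ is the noise operator. We need three of its properties.

- If $|G|\le W$, the part of $G$ of degree above $d$ has norm at most $l^{-2}$.
- Hypercontractivity (Bonami, 1970) states that $\|G\|\le(\mathbb E|G|^{1+\lambda})^{1/(1+\lambda)}$. Since $W^\lambda\le2$, every filling of valid type satisfies
$$
1\le|\mathbb E F[f]|\le\|F[f]\|\le2|\mathbb EF[f]|,\tag{4}
$$
where the expectations are over the bits.
- Distinguish at most twelve bits, and let $G_z$ be the restriction fixing them to $z$. Put $\kappa=4(1+1/\lambda)^6=O(l^{6\gamma})$. Parseval and Cauchy–Schwarz in these bits give
$$
\|G\|\le\max_z\|G_z\|\le\tfrac\kappa4\|G\|.\tag{5}
$$

Finally, define

$$
p(\theta)=\max\big\{\Pr[\|F[f]\|>\theta]:\ f\text{ has valid or empty type}\big\}.
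$$

### B.2 Two sites rarely interact through distinct symbols

Let $R$ be a nonempty set of rows. Let $f$ be a filling whose two symbols in each row of $R$ are distinct and have nonzero index. In these rows, we may replace a symbol at $a$ by $u_s(0,+)$, or a symbol at $b$ by $u_s(0,-)$.

Making any subset of the replacements gives a *corner* of $f$. A corner is a *boundary corner* if all replacements at $a$, or all replacements at $b$, have been made. Write $f^a,f^b,f^{ab}$ for the corners that make exactly the replacements at $a$, at $b$, or at both.

**Lemma B.1.** *There is a nonnegative random variable $\rho$ with*

$$
\mathbb E\rho^2=\begin{cases}O(m^{-2})&\text{if }R\text{ contains all rows},\\ O(n\,l^{4\gamma}m^{-2})&\text{in general},\end{cases}
$$

*that has the following property. If $\theta\ge1$, $\kappa\rho\le1/2$, and $\|F[f']\|\le\theta$ for every boundary corner $f'$, then*

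$$
\|F[f]-F[f^a]-F[f^b]+F[f^{ab}]\|\le8\kappa\rho\theta .
$$

*Proof.* Form a cube $Q'$ from $Q$ as follows. At each position in sites $a,b$ and rows $R$, use the symbol of $f$ and its replacement. Call the symbols of $f$ in the other rows the *side symbols*.

For every value of $(a,b)$, the pair consisting of $Q'$ and the side symbols has the same distribution. So this pair is independent of $(a,b)$. Moreover, $Q'$ is distributed like $Q$.

Let $G$ be $\bar F$ on $Q'$, with the positions of $a,b$ outside $R$ fixed to the side symbols. Fixing its $2|R|$ bits at $a,b$ gives the corners. Let $\Pi_{ab}$ project onto the Fourier sets that meet both sites.

**Step 1: a small space of functions.** We construct a space $\mathcal L$ of functions of degree at most $d$ in the bits of rows $R$. It depends only on $Q'$ and the side symbols. Whatever $(a,b)$ is, every restriction of $G$ that fixes the bits outside $R$ will be within $O(l^{-2})$ of $\mathcal L$ in norm.

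If $R$ contains all rows, take the span of the part of $G$ of degree at most $d$. Then $\dim\mathcal L\le1$.

Otherwise, call a term *present* if it is unowned or its owner is one of the following:

- a letter used outside the grid;
- a letter of $Q'$;
- a side symbol at any position of its row.

Only present terms contribute to $G$. Fix such a term $t$. For a position $p$ in rows $R$, with letters $\omega^\pm$ in $Q'$, let $A_p$ and $\Delta_p$ be half the sum and half the difference of the translations by $\delta_t(\omega^+)$ and $\delta_t(\omega^-)$. These are commuting operators on functions on $\mathbb G$. A set in the subscript denotes a product.

With the other rows fixed, the Fourier coefficient of term $t$ at $S$ is $(\Delta_SA_{S^c}\bar\varphi_t)(g)$, for some $g$ determined by those rows. Let $|S|\le d$. Split $S=S_0\cup S_1$, where $S_0$ consists of the positions of $S$ having a singular letter in $Q'$. Put

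$$\Psi=\Delta_{S_0}A_{S^c}\bar\varphi_t,\qquad \Phi=A_{S_1}\Psi.$$

The function $\Phi$ does not depend on $S_1$. The geometric series identity gives

$$
\Delta_{S_1}\Psi=\Delta_{S_1}\sum_{j=0}^\tau(1-A_{S_1})^j\Phi+\Delta_{S_1}(1-A_{S_1})^{\tau+1}\Psi .\tag{6}
$$

Both $\Phi$ and $\Psi$ are signed averages of translates of $\bar\varphi_t$, so both satisfy (2) with their own polynomials. The operators in (6) are combinations of translations by at most $d(\tau+2)$ regular letters, with total absolute coefficient $O(1)$.

When evaluating (6) at $g$, we may therefore replace the functions by their polynomials and $\delta_t$ by $\psi_t$, with error $O(\xi)$. The last term then vanishes, because $1-A_{S_1}$ lowers the degree of a polynomial. The first term becomes a linear functional, independent of $g$, of the at most $K$ coefficients of the polynomial for $\Phi$.

Thus, for each $(t,S_0)$, the vector of Fourier coefficients indexed by $S_1$ is entrywise within $O(\xi)$ of a fixed space of dimension at most $K$. Let $\mathcal L$ be the sum of these spaces. Including the degrees above $d$, the total error in norm is $O(n\xi l^{d/2})+l^{-2}=O(l^{-2})$.

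To bound the dimension, note that any $j\le d+1$ specified letters all occur in $Q'$ with probability at most $m^{-j}$. There are $O(n)$ present terms without an owner in rows $R$. They are chosen independently of those rows, so each has $O(\zeta^d)$ possible sets $S_0$ in expectation.

There are $O(m^2)$ possible owners in rows $R$. Requiring the owner to occur as well, each contributes at most $2\sum_{j\le d}|Z_t|^jm^{-j-1}=O(\zeta^d/m)$ sets in expectation. Hence

$$\mathbb E\dim\mathcal L=O(nK\zeta^d)=O(nl^{4\gamma}).$$

**Step 2: averaging over sites.** Let $\rho_{ab}\le1$ be the operator norm of $\Pi_{ab}$ restricted to $\mathcal L$. A set of size at most $d$ meets both sites for at most $d^2$ pairs $(a,b)$. Summing over an orthonormal basis of $\mathcal L$ gives

$$\sum_{a,b}\rho_{ab}^2\le d^2\dim\mathcal L.$$

Since $(a,b)$ is independent of $\mathcal L$, the variable $\rho=\rho_{ab}+1/m$ has the stated second moment.

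Apply $T_{\sqrt\lambda}$ to $G$ in the bits outside $R$, and then fix those bits. The resulting function $G'$ is an average of restrictions from Step 1. Therefore $\|\Pi_{ab}G'\|\le\rho_{ab}\|G'\|+O(l^{-2})$. Taking the root mean square over the fixed bits yields

$$
\|\Pi_{ab}G\|\le\rho(\|G\|+1).\tag{7}
$$

**Step 3: using the boundary corners.** Write the corners as $G(z,z')$, where $z$ and $z'$ are the bits at $a$ and $b$. Let $o$ denote making all replacements at a site. The expression

$$G(z,z')-G(o,z')-G(z,o)+G(o,o)$$

depends only on $\Pi_{ab}G$. By (5), its norm is at most $\kappa\|\Pi_{ab}G\|$. Its last three terms are boundary corners, so (5) also gives $\|G\|\le3\theta+\kappa\|\Pi_{ab}G\|$.

Substituting into (7) and using $\kappa\rho\le1/2$, we get $\|\Pi_{ab}G\|\le8\rho\theta$. Taking $(z,z')$ to be the corner $f$ proves the lemma. ∎

### B.3 The interaction matrix has low rank

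Let $I,I'$ be disjoint valid types. For $i,i',j,j'\in[m]$ and signs $\alpha,\alpha',\beta,\beta'$, consider the following filling $f$.

| Row $s$ | Symbol at $a$ | Symbol at $b$ |
|---|---|---|
| $s\in I$ | $u_s(i,\alpha)$ | $u_s(j,\beta)$ |
| $s\in I'$ | $u_s(i',\alpha')$ | $u_s(j',\beta')$ |
| otherwise | $u_s(1,+)$ | $u_s(1,-)$ |

Define an $m^2\times m^2$ matrix, whose entries are functions on the cube, by

$$
M_{(i,i'),(j,j')}=\sum_{\alpha,\alpha',\beta,\beta'}\alpha\alpha'\beta\beta'\,F[f].\tag{8}
$$

We say that a vector-valued matrix has *rank at most $N$* if applying any linear functional entrywise gives a real matrix of rank at most $N$.

**Lemma B.2.** *There is a matrix $M^\circ$ of rank at most $N$, with $\mathbb EN=O(l^{3/2+4\gamma})$, such that every entry of $M-M^\circ$ has norm $O(n\xi)$.*

*Proof.* It suffices to approximate the matrix of the functions $F[f]$, with row index $(i,\alpha,i',\alpha')$ and column index $(j,\beta,j',\beta')$. We treat each term $t$ separately. Let $z_a,z_b$ be its numbers of singular letters in sites $a,b$. For fixed $t$, these are independent and have expectation at most $\zeta$.

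Call $(i,\alpha)$ singular if it places a singular letter at $a$, and do the same for $(i',\alpha')$. Group the row indices by recording each of these two parts when it is singular, and otherwise recording only that it is regular. There are at most $(1+z_a)^2$ groups.

Within a group, apply (2) to the letters of the regular parts. The base point $g$ depends only on the group, the column and the cube bits. Each monomial depends only on the row index. This gives an approximation of rank at most $K(1+z_a)^2$. Symmetrically, there is one of rank at most $K(1+z_b)^2$. The smaller bound is at most $K(1+z_a)(1+z_b)$.

First consider the terms that are unowned, or are owned by a letter used outside the grid, a letter of $Q$, or a symbol $u_s(1,\pm)$ anywhere in its row. There are $O(n)$ of them, and they are chosen independently of $(a,b)$. Their total expected rank is $O(nK\zeta^2)$.

Every other contributing term is owned by a letter at $a$ or $b$ in the rows $I\cup I'$. There are $O(m)$ such terms. If the owner is at $a$, the term vanishes outside $2m$ matrix rows. So it has an approximation of rank at most

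$$
\min\{2m,K(1+z_b)^2\}\le\sqrt{2mK}\,(1+z_b).
$$

These terms are chosen independently of $b$, so their total expected rank is $O(m^{3/2}K^{1/2}\zeta)$. Owners at $b$ are treated symmetrically. Summing the ranks and the errors proves the lemma. ∎

**Lemma B.3.** *Let $Y$ be an $r\times r$ matrix of rank at most $N$, with entries in a finite-dimensional Hilbert space and $\|Y_{vv}\|\ge1$ for all $v$. Put $X=\sum_{v\ne w}\min\{1,\|Y_{vw}\|^2\}$. Then $r^2\le13N(r+X)$.*

*Proof.* Assume $r>0$. Keep each index independently with probability $\eta=r/(2r+2X)$. Then discard each $v$ for which the sum of $\min\{1,\|Y_{vw}\|^2\}$ over kept $w\ne v$ is at least $1$. By Markov's inequality, some outcome leaves

$$r'\ge\eta r-\eta^2X\ge r^2/(4r+4X)$$

indices. In each remaining row, the squared off-diagonal norms sum to less than $1$.

For a standard Gaussian vector $g$, define on these indices

$$A_{vw}=\operatorname{sign}\langle g,Y_{vv}\rangle\cdot\langle g,Y_{vw}\rangle/\|Y_{vv}\|.$$

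Then $\mathbb E\operatorname{tr}A=\sqrt{2/\pi}\,r'$ and $\mathbb E\|A\|_F^2\le2r'$. Since $\operatorname{tr}A\le\sqrt N\|A\|_F$, we obtain $r'\le\pi N$. ∎

### B.4 Repetitions act almost additively

A *twin filling* uses only the symbols $u_s(1,\pm)$. There are $64$ twin fillings of each type $I$. Let $E_I$ be the average of $F[f]$ over them.

**Proposition B.4.** *For disjoint valid types $I,I'$ and every $\theta\ge1$,*

$$
\Pr\big[\|E_{I\cup I'}-E_I-E_{I'}+E_\varnothing\|>\lambda\theta\big]=O\big(p(\theta)+l^{-1/10}\big).
$$

*Proof.* Call $v=(i,i')$ *good* if $\|F[f]\|\le\theta$ for every filling of type $\varnothing$, $I$ or $I'$ that uses only the indices $0,1,i,i'$. There are at most $8^{12}$ such fillings. So $v$ fails to be good with probability $O(p(\theta))$.

Consider distinct good indices $v=(i,i')$ and $w=(j,j')$. Choose $R$ as follows:

- all rows, if $i\ne j$ and $i'\ne j'$;
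- the complement of $I$, if $i=j$;
- the complement of $I'$, if $i'=j'$.

Lemma B.1 applies to each of the sixteen fillings in (8). Each boundary corner has type $\varnothing$, $I$ or $I'$, and is covered by the goodness of $v$ or $w$.

We may replace $F[f]$ in (8) by $F[f]-F[f^a]-F[f^b]+F[f^{ab}]$. Indeed, each added term is independent of at least one of the four signs, so it cancels in the sum. Consequently,

$$
\min\Big\{1,\frac{\|M_{vw}\|^2}{(\lambda\theta)^2}\Big\}=O(\kappa^2\lambda^{-2})\sum\rho^2,
$$

where the sum is over the sixteen applications of the lemma. This bound is trivial when some $\kappa\rho$ exceeds $1/2$.

Let $X$ be the sum of the left side over distinct good $v,w$. There are at most $m^4$ pairs of the first kind and $2m^3$ of the other two kinds. Therefore

$$
\mathbb EX=O\big(l^{14\gamma}(m^2+mn\,l^{4\gamma})\big)=O(l^{9/4+18\gamma}).
$$

Let $\mathcal U$ be the set of good $v$ with $\|M_{vv}\|>\lambda\theta$. Restrict $2M^\circ/(\lambda\theta)$ to $\mathcal U\times\mathcal U$. Its diagonal norms are at least $1$, and its truncated off-diagonal sum is at most $8X+1$. Lemma B.3 gives $|\mathcal U|^2=O(N(m^2+X))$. By Cauchy–Schwarz and Lemma B.2,

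$$
\mathbb E|\mathcal U|=O\Big(\sqrt{\mathbb EN\cdot\mathbb E(m^2+X)}\Big)=O(l^{15/8+11\gamma}).
$$

All $m^2$ diagonal entries have the same distribution, and $1/8-11\gamma>1/10$. Hence

$$\Pr[\|M_{(1,1),(1,1)}\|>\lambda\theta]=O(p(\theta)+l^{-1/10}).$$

Exchanging $u_s(1,+)$ and $u_s(1,-)$ in any subset of the rows preserves the distribution. The average of $M_{(1,1),(1,1)}$ over these $64$ exchanges is $4(E_{I\cup I'}-E_I-E_{I'}+E_\varnothing)$. A union bound finishes the proof. ∎

## C Proof for Section 5.1

*Proof of Theorem 5.1.* We show that, for some constant $C_1\ge1$ and all $\theta\ge1$,

$$
p(C_1\lambda\theta)\le C_1\big(p(\theta)+l^{-1/10}\big).\tag{9}
$$

Below, *usually* means outside an event of probability $O(p(\theta)+l^{-1/10})$.

**Valid types.** Fix a nonempty $J\subseteq\{1,2\}$. Apply Proposition B.4 to the two pairs

$$(0_J,\ 1_J\cup q_J)\qquad\text{and}\qquad(1_J,\ 0_J\cup q_J).$$

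They have the same union. Subtracting cancels both the union term and $E_\varnothing$, so usually

$$
\|E_{1_J}+E_{0_J\cup q_J}-E_{0_J}-E_{1_J\cup q_J}\|\le2\lambda\theta .
$$

By (3), the function inside the norm is $\frac1{64}\sum|F[f]|$, summed over the twin fillings of these four types. The norm is at least the mean over the bits. So each of these fillings has $|\mathbb EF[f]|\le128\lambda\theta$, and (4) gives

$$\|F[f]\|\le256\lambda\theta.$$

**The empty type.** Apply Proposition B.4 to $I=0_{\{1\}}$ and $I'=0_{\{2\}}$. These two types and their union are valid. By the bound just proved, usually $\|E_\varnothing\|=O(\lambda\theta)$.

It remains to pass from this average to a single filling. Let $f$ be a twin filling of empty type, and let $R$ contain all rows. The corner $f_0=f^{ab}$ is the same for every such $f$. Take $G$ as in the proof of Lemma B.1. All its corners have empty type, so usually $\|G\|\le\theta$ by (5).

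Let $\Pi$ project onto the Fourier sets that meet $a$ or $b$. The sites are independent of $G$, and a set of size at most $d$ meets one of them with probability at most $d/m$. By Markov's inequality, except with probability $O(m^{-1/2})$,

$$
\|\Pi G\|\le m^{-1/4}\|G\|+l^{-2}.
$$

The difference $F[f]-F[f_0]$ depends only on $\Pi G$. So (5) shows that usually $\|F[f]-F[f_0]\|\le\kappa\|\Pi G\|\le\lambda\theta$. Averaging over the $64$ choices of $f$, we conclude that usually $\|F[f_0]\|=O(\lambda\theta)$. This proves (9).

**Iteration.** Put $\theta_j=W(C_1\lambda)^j$. Since $|F|\le W$, we have $p(\theta_0)=0$. Since $W=l^{C'}$ and $\lambda=l^{-\gamma}$, the first $j$ with $\theta_j<1$ is bounded by a constant. Applying (9) that many times gives $p(\theta_j)=O(l^{-1/10})<1$.

However, (4) implies $p(\theta)=1$ for every $\theta<1$. This contradiction shows that $|\mathbb G|>2^B$, and the theorem follows. ∎

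## D Constructions for Sections 5.2 and 5.3

Give all tokens distinct positive integer codes, at most $|\mathcal X|+|\mathcal A|+1$. For integer features,

$$
\sigma\Big(1-\sum_r(f_r-g_r)^2\Big)=\mathbf 1[f_r=g_r\text{ for all }r].
$$

Let $f_r$ be features of the attended position, and let $g_r$ be constants or features of the receiving position. The score is bilinear once the states contain $1$, these features and their squares. One head can therefore sum a linear value over all positions that satisfy a list of equalities. The factor $1/H$ is absorbed into the value matrices.

*Proof of Theorem 5.2.* Number the examples and the query, and call each one a *part*. Within a part, offsets $1,\dots,l$ hold the question, offset $l+1$ holds the response sign, and offset $l+2$ holds the answer, if there is one.

The embedding has seven features: the constant $1$, the part number, the offset, the code $x$, and the squares of the last three. Five further coordinates $z,z^2,y,y^2,\mu$ and the $|\mathcal A|$ logits start at zero.

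The first layer has three heads.

1. Copy $(x,x^2)$ from the query position with the same offset into $(z,z^2)$.
2. Copy $(x,x^2)$ from the answer of the same part into $(y,y^2)$.
3. Add to $\mu$ the number of positions with the same part and code.

The second layer has two heads.

1. Add to $\mu$ the value of $\mu$ at the query position with the same offset.
2. Subtract from $\mu$ twice the number of positions with the same part, code and $z$.

Consider offset $i\le l$ of example $e$. Put $S=\{j:x^e_j=x^e_i\}$ and $S'=\{j:x^q_j=x^q_i\}$. This position now holds

$$\mu=|S|+|S'|-2|S\cap S'|=|S\triangle S'|.$$

The response sign holds $1+1-2=0$, and the answer holds $1+0-2=-1$.

In the third layer, the head for an answer $y^*$ sums $-\mu$ over the positions with $y=y^*$. Query positions have $y=0$ and do not contribute. The resulting logit is exactly (1). It equals $1$ for the correct answer and is at most $0$ for the others. ∎

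*Proof of Theorem 5.3.* We use the standard division of an all-pairs comparison into pairs of segments. Split $[l]$ into $s=\lfloor\sqrt l\rfloor$ segments of size at most $w=\lceil l/s\rceil$. In each example, assign the $s^2$ ordered pairs of segments to distinct question positions.

In the first layer, an assigned position copies the codes in its two segments, both from its own question and from the query. It also copies its answer $y$. This takes $4w+1$ heads and coordinates. To support these heads, the embedding stores the position number, the target position of each head, and their squares. Unused slots have target $0$ and remain zero.

For each of the $w^2$ pairs of slots, let $\Delta x$ and $\Delta z$ be the differences of the example codes and of the query codes. The indicator of a disagreement is

$$
\mathbf 1[\Delta x=0]+\mathbf 1[\Delta z=0]-2\cdot\mathbf 1[\Delta x=\Delta z=0].
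$$

It vanishes if either slot is unused. Let $\mu_j$ be the sum of these indicators at position $j$. The second layer computes

$$\mathbf o[y^*]=\sum_j\mathbf 1[y_j=y^*]\,(1-l\mu_j).$$

Each summand is a combination of $O(l)$ indicators of conjunctions of at most three integer linear equations. Using a base larger than twice the largest code, each conjunction becomes a single equation $\ell=0$. Three heads with constant values implement it, since

$$\mathbf 1[\ell=0]=\sigma(\ell+1)-2\sigma(\ell)+\sigma(\ell-1).$$

The correct logit is $s^2>0$, and every other logit is at most $0$. ∎

## E Extension to Softmax Attention

The lower bound uses the architecture only through Lemma A.1 and the integrality of $F$. It therefore extends to other attention rules. A *normalized head* computes $\sum_iw_{ij}\mathbf V\mathbf h_i/\sum_iw_{ij}$. Here each $w_{ij}\in\{0,\dots,\lfloor l^C\rfloor\}$ is an arbitrary function of $i,j,\mathbf h_i,\mathbf h_j$, and the denominator is positive. This includes softmax with fixed-point exponentials and any attention mask.

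**Proposition E.1.** *Suppose the first layer uses normalized heads, followed by position-wise maps as in Theorem 5.1, such as rounding. Suppose the second layer uses ReLU heads or one normalized head. Under the other assumptions of Theorem 5.1, the first layer satisfies $\sum_h(1+\operatorname{rank}\mathbf V_h)\ge l^c$.*

*Proof.* Given the receiving token, the output of a first-layer head is determined by its denominator and $\operatorname{rank}\mathbf V_h$ coordinates of its numerator. These are additive over positions, so they supply the sketches of Lemma A.1.

If the second layer has a normalized head, multiply the logit difference by its denominator $\sum_jw_{jn}$. This preserves the sign and makes the difference a sum of fixed-point terms, each depending only on the states at $j$ and $n$. Appendices A–C then apply unchanged. ∎
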